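# A Cut Law for the Bit Complexity of Decentralized Nonconvex Optimization at Every Level of Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression is the standard remedy for the communication cost of decentralized nonconvex optimization. This paper determines how many bits the task needs on each link of any network, and how that number depends on data heterogeneity. Suppose $n$ clients hold $L$-smooth functions on $\mathbb R^d$ with initial gap $\Delta$ and gradient dissimilarity $G\le\infty$, and let $T=L\Delta/\epsilon^2$. Up to polylogarithmic factors in the budgets and in $G$, link budgets suffice for finding an $\epsilon$-stationary point if and only if every $N\ge2$ disjoint groups of at least $s$ clients have total boundary budget at least
$$d\left(N+\mathbf 1\{s\ge n\epsilon^2/G^2\}\,\frac{TsN^{3/2}}{n}\right).$$
The lower bound holds for arbitrary randomized protocols with unlimited local computation, in every dimension $d\gtrsim\log^3(nT)$. The upper bound is attained by a first-order method. Under arbitrary heterogeneity, a planar grid turns out to be as cheap as the complete graph: both need $\widetilde\Theta(d(n+\sqrt n\,T))$ bits. On rings and planar grids, bounding the heterogeneity saves only logarithmic factors unless $G$ is nearly as small as $\epsilon$.

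**Keywords:** decentralized nonconvex optimization, communication compression, lower bounds, data heterogeneity.

## 1 Introduction

In decentralized learning, $n$ clients joined by a network cooperate to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$
where only client $i$ knows $f_i$. Gradient descent reaches $\|\nabla f(x)\|\le\epsilon$ in $O(T)$ steps, where $T=L\Delta/\epsilon^2$. Since $d$ is large, practical methods compress their messages.

Early guarantees with compression, such as that of CHOCO-SGD (Koloskova et al., 2020), required a bound $G$ on the local gradients or on their dissimilarity. BEER (Zhao et al., 2022) removed this assumption. It takes $O(T/(\alpha\rho^3))$ rounds, where $\alpha$ is the compression parameter and $\rho$ is the spectral gap. With messages of $\alpha d$ coordinates, each link carries about $dT/\rho^3$ numbers, whatever $\alpha$ is. Zhao et al. closed by asking for lower bounds and for a better dependence on the network.

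Behind those problems is a question that refers to no particular compressor or mixing matrix: *how many bits must cross each link, and how does the answer depend on the network and on $G$?*

### 1.1 Our contributions

We answer this question up to polylogarithmic factors.

1. **A necessary and sufficient condition.** One family of cut inequalities describes the feasible link budgets on every network (Theorem 4.1). An explicit graph parameter $\Gamma$ gives the optimal total traffic (Theorem 4.2).
2. **A lower bound for all algorithms.** We make no span assumption and no assumption on the encoding, and polylogarithmic dimension suffices. Already for two clients, $\Omega(dL\Delta/\epsilon^2)$ bits are needed. Thus no compressor improves BEER's dependence on $d$ and $\epsilon$ by more than logarithms.
3. **A matching algorithm.** Our method, LAGER, attains the bound. On many networks it sends polynomially fewer bits than accelerated gossip or all-reduce (Table 1). It also supports stochastic gradients.
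4. **The role of heterogeneity.** A dissimilarity bound $G$ removes the $T$-dependent constraints for groups of fewer than about $n\epsilon^2/G^2$ clients. It leaves all other constraints in place.

| Algorithm | Any network | Ring | Planar grid | Sparse expander |
|---|---|---|---|---|
| BEER (Zhao et al., 2022) | $\lvert E\rvert/\rho^3$ | $n^7$ | $n^4$ | $n$ |
| Accelerated gossip (Lu and De Sa, 2021) | $\lvert E\rvert/\sqrt\rho$ | $n^2$ | $n^{3/2}$ | $n$ |
| All-reduce on spanning trees | $n$ | $n$ | $n$ | $n$ |
| **LAGER, and our lower bound** | $\Gamma(1)$ | $n$ | $\sqrt n$ | $\sqrt n$ |

*Table 1: Total bits divided by $dT$, for $G=\infty$ and large $T$. Logarithms and initialization terms are omitted. $E$ is the set of links, and $\Gamma$ is defined in (1).*

### 1.2 Related works

**Decentralized optimization with compression.** MoTEF (Islamov et al., 2025) improves the stochastic guarantee of BEER. Yang et al. (2026) accelerate compressed gossip for online learning. These methods use every link in every round. With a central server, PAGE (Li et al., 2021) and MARINA (Gorbunov et al., 2021) save a factor $\sqrt n$ through variance reduction.

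**Lower bounds for restricted algorithms.** Lu and De Sa (2021) bound the number of rounds of zero-respecting methods. Huang et al. (2022) and He et al. (2023) let an adversary choose the compressor. Closest to our work, Tyurin (2026) characterizes running time on bandwidth-limited networks by minimum cuts, assuming only that $f$ is smooth. His lower bound covers zero-respecting methods with data-independent sparsifiers, and he names the removal of these restrictions as an open direction. Peng et al. (2026) prove that $\Omega(\sqrt n\,T)$ oracle calls are needed for individually smooth finite sums. Like them, we hide a signal in signs with a small bias.

**Communication complexity.** Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) prove bounds for unrestricted protocols that are logarithmic in $1/\epsilon$. Ghadiri et al. (2024) treat regression and linear programming. We know of no published bound for unrestricted protocols that grows like $d/\epsilon^2$. Our passage from stars to networks through multiway cuts follows Chattopadhyay and Rudra (2015). Our hard instance draws on index gadgets (Göös et al., 2017), on jointly verifiable certificates for local search (Babichenko et al., 2019), and on the classical pebbling of a binary tree.

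**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We put $\Lambda=\lceil\log_2(nT)\rceil$, and tildes hide powers of $\Lambda$. For a set $S$ of clients, $\partial S$ is the set of links with exactly one end in $S$. For $b\in\mathbb R^E$, we write $b(\partial S)=\sum_{e\in\partial S}b_e$.

## 2 Problem Setup

### 2.1 Decentralized optimization

The network is a known connected undirected graph $([n],E)$ with $n\ge2$. A protocol *solves* the problem if, on every admissible instance, with probability at least $2/3$ every client outputs a point $x$ with $\|\nabla f(x)\|\le\epsilon$.

### 2.2 Protocols and budgets

A protocol runs for a fixed number $R\le2^d$ of synchronous rounds. In each round, a client may send any bit string, or nothing, to each neighbor. Its messages and output may depend arbitrarily on the whole function $f_i$, on the messages it has received, and on shared randomness.

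A message is charged its length plus a header of $\lceil\log_2(nR)\rceil$ bits. The header accounts for information conveyed by addressing and timing. The *traffic* on a link is the total charge of its messages.

**Definition 2.1 (Feasible budgets).** A vector $b\in\mathbb R_{\ge0}^E$ is *feasible* if some protocol solves the problem with expected traffic at most $b_e$ on each link $e$, for every admissible instance.

### 2.3 Assumptions on functions

An instance is *admissible* if it satisfies the following two assumptions.

**Assumption 2.2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.3 (Dissimilarity).** For all $x$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2$.

The case $G=\infty$ is the setting of BEER. Throughout, we assume $T\ge2$, $G\ge2\epsilon$, and $d\ge C\Lambda^3$ for a sufficiently large constant $C$.

## 3 Proposed Algorithm

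Give the links positive lengths $w=(w_e)$, and measure distances along shortest paths. Define
$$\Gamma_w(s_0)=\max\frac{r\,s\,N^{3/2}}{n}.\tag{1}$$
The maximum is over $N\ge2$ disjoint sets of $s\ge s_0$ clients each, at pairwise distance at least $r$. It is zero if no such family exists. We write $\Gamma$ when all lengths are 1.

The algorithm rests on the following decomposition. Each layer behaves like a planar square, in which any $k$ points can be connected at a cost proportional to $\sqrt k$.

**Lemma 3.1 (Layers).** Let $s_0$ be a positive integer with $s_0=1$ or $64\Lambda s_0\le n$. There are a root $o$ and at most $\Lambda+1$ disjoint sets of clients, called layers, such that:

- fewer than $64\Lambda s_0$ clients lie outside the layers, and none do if $s_0=1$;
- each layer $Y$ has $|Y|\ge s_0$, and any $k\le|Y|/s_0$ of its clients are joined to $o$ by a tree of length at most $C\Lambda^3\Gamma_w(s_0)\,n\sqrt k/|Y|$.

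For a small absolute constant $c_0$, set
$$\eta=\frac{\epsilon}{30L},\qquad K=\lceil1800T\rceil,\qquad \delta=\frac{c_0\epsilon}{\Lambda^2},\qquad s_0=\max\Big\{1,\Big\lfloor\frac{n\delta^2}{8G^2}\Big\rfloor\Big\}.$$

**Poll a layer.** To compute $\mathrm{Poll}(Y,k,u)$, sample $k$ clients of $Y$ uniformly without replacement, using fresh shared randomness. Each sampled client rounds $\frac{|Y|}{nk}u_i$ to the lattice $\frac{\delta}{n\sqrt d}\mathbb Z^d$. The query points travel down the tree of Lemma 3.1, and the rounded vectors are summed on the way back. A poll with $k=0$ returns zero.

**Choose the sample sizes.** Let $\bar k_Y=\lfloor|Y|/s_0\rfloor$ and $a_{Y,j}=2^jL\eta|Y|/(n\delta)$. Put $k_{Y,j}=0$ if $a_{Y,j}<1$. Otherwise put $k_{Y,j}=\min\{\lceil a_{Y,j}^2\rceil,\bar k_Y\}$.

**Compress the messages.** Local gradients may be arbitrarily large. The sums are therefore computed on linear hashes of $O(d\Lambda)$ bits, and the root decodes only the full gradient estimate (Appendix A.3). Modular quantization of this kind appears in Davies et al. (2021).

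> **Algorithm 1. LAGER: LAyered Gradient EstimatoR**
>
> 1. Draw $\tau$ uniformly from $\{0,\dots,K-1\}$. Set $x^0=0$ and $g^0=\sum_Y\mathrm{Poll}\big(Y,\bar k_Y,(\nabla f_i(0))_i\big)$.
> 2. For $t=1,\dots,\tau$:
>    - Round $\eta g^{t-1}/\|g^{t-1}\|$ coordinatewise toward zero to $\frac{\eta}{2\sqrt d}\mathbb Z^d$, with $0/0=0$. Subtract the result from $x^{t-1}$ to get $x^t$.
>    - Let $2^j$ be the largest power of two dividing $t$. Set
>    $$g^t=g^{t-2^j}+\sum_Y\mathrm{Poll}\big(Y,k_{Y,j},(\nabla f_i(x^t)-\nabla f_i(x^{t-2^j}))_i\big).$$
> 3. Send $x^\tau$ to all clients along a minimum spanning tree.

The normalized step is that of SPIDER (Fang et al., 2018). The dyadic estimator is a form of nested variance reduction (Zhou et al., 2020; Arora et al., 2023). The new element is the sampling scheme, which is fitted to the network.

## 4 Communication Guarantees

### 4.1 Feasible link budgets

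We say that $b$ satisfies $\mathrm{Cut}(\kappa,s')$ if, for all $N\ge2$, all $s\ge1$, and all disjoint sets $S_1,\dots,S_N$ of at least $s$ clients each,
$$\sum_{j=1}^N b(\partial S_j)\ge\kappa\,d\left(N+\mathbf 1\{s\ge s'\}\frac{TsN^{3/2}}{n}\right).$$
Let $s_\star=n\epsilon^2/G^2$.

**Theorem 4.1 (Cut law).** On every network:

- (a) every feasible $b$ satisfies $\mathrm{Cut}(c,\,C\Lambda^6s_\star)$;
- (b) every $b\ge0$ that satisfies $\mathrm{Cut}(C\Lambda^8,\,c\Lambda^{-4}s_\star)$ is feasible, using LAGER with randomly chosen lengths $w$.

The two thresholds correspond to changing $G$ by factors $O(\Lambda^3)$ and $O(\Lambda^2)$. Both vanish when $G=\infty$.

### 4.2 Total traffic

Let $B^\star$ be the least worst-case expected total traffic of a protocol that solves the problem.

**Theorem 4.2 (Total traffic).** On every network,
$$c\,d\big(n+T\,\Gamma(C\Lambda^6s_\star)\big)\;\le\;B^\star\;\le\;C\Lambda^8d\big(n+T\,\Gamma(c\Lambda^{-4}s_\star)\big).$$

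**Stochastic gradient oracles.** Both upper bounds remain valid if clients only have independent unbiased gradient samples of variance at most $\sigma^2$. LAGER then uses $\widetilde O\big(T+T\sigma^2/(n\epsilon^2)\big)$ samples per client on average.

### 4.3 Proof sketch

For the upper bound, a gradient difference over $2^j$ steps needs a sample of size proportional to $4^j$. By Lemma 3.1, collecting this sample costs only $\widetilde O(2^j\Gamma_w)$. Every time scale therefore costs $\widetilde O(\Gamma_w)$ per step. Duality over $w$ turns this into a guarantee for each link.

For the lower bound, we hide $M\asymp Ts\sqrt N/n$ labels among $N$ groups. A group's weak evidence about a label is useful only after it receives a key of $\Omega(d)$ bits. Computing the sum of the labels then takes $\Omega(NMd)$ bits.

We build a function whose approximate stationary points all reveal this sum. Descending it evaluates a binary addition tree while storing only two partial sums per level, which keeps the dimension small. Higher levels are stored at geometrically larger scales, which keeps the gradients, and hence $G$, small.

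## 5 Examples of Network Topologies

Suppose $G\ge C\Lambda^3\epsilon$, and let $g=\min\{\sqrt n,G/\epsilon\}$. Theorem 4.2 gives the following values.

| Network | $B^\star$, up to logarithms |
|---|---|
| Ring | $dnT$ |
| Two-dimensional grid | $d(n+\sqrt n\,T)$ |
| Three-dimensional grid | $d(n+(ng)^{1/3}T)$ |
| Star, complete graph, hypercube, expander | $d(n+gT)$ |

*Table 2: Optimal total traffic.*

To check the table, note that $sN\le n$. The ratio in (1) is therefore at most $r\sqrt N$, and $N$ ranges up to $\widetilde\Theta(g^2)$. In a $p$-dimensional grid or torus, disjoint neighborhoods force $r=O((n/N)^{1/p})$, and separated subcubes attain this. In the last row the diameter is $O(\log n)$, and any balanced partition has $r\ge1$.

Under arbitrary heterogeneity, the planar grid and the complete graph thus have the same cost, although their spectral gaps differ by a factor of order $n$.

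The traffic can also be spread evenly. On a two-dimensional torus, a set of $s\le n/2$ clients has $\Omega(\sqrt s)$ boundary links. Theorem 4.1 then shows that $\widetilde O(d(1+T/\sqrt n))$ expected bits per link suffice.

## 6 Conclusion

Multiway cuts determine the traffic needed for decentralized nonconvex optimization, and heterogeneity determines the smallest groups whose cuts matter. We have not optimized the logarithmic factors. Our results concern expected traffic on known undirected networks, and they do not determine wall-clock time. The corresponding characterizations for directed links and wireless broadcast are not addressed here.

## References

- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. ICML.
- Awerbuch (1985). Complexity of network synchronization. J. ACM.
- Babichenko, Dobzinski, Nisan (2019). The communication complexity of local search. STOC.
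- Chattopadhyay, Rudra (2015). The range of topological effects on communication. arXiv:1504.06602.
- Davies, Gurunathan, Moshrefi, Ashkboos, Alistarh (2021). New bounds for distributed mean estimation and variance reduction. arXiv:2002.09268.
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS.
- Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, Ye (2024). Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.
- Göös, Pitassi, Watson (2017). Query-to-communication lifting for BPP. FOCS.
- Gorbunov, Burlachenko, Li, Richtárik (2021). MARINA: Faster non-convex distributed learning with compression. ICML.
- He, Huang, Yuan (2023). Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297.
- Huang, Chen, Yin, Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS.
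- Islamov, Gao, Stich (2025). Towards faster decentralized stochastic optimization with communication compression. ICLR.
- Kalyanasundaram, Schnitger (1992). The probabilistic communication complexity of set intersection. SIAM J. Discrete Math.
- Koloskova, Lin, Stich, Jaggi (2020). Decentralized deep learning with arbitrary communication compression. ICLR.
- Korhonen, Alistarh (2021). Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
- Li, Bao, Zhang, Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML.
- Lu, De Sa (2021). Optimal complexity in decentralized training. ICML.
- Peng, Tang, Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Razborov (1992). On the distributional complexity of disjointness. Theoret. Comput. Sci.
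- Tsitsiklis, Luo (1987). Communication complexity of convex optimization. J. Complexity.
- Tyurin (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
- Yang, Yang, Jiang, Wan, Zhang (2026). Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334.
- Zhao, Li, Li, Richtárik, Chi (2022). BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression. arXiv:2201.13320.
- Zhou, Xu, Gu (2020). Stochastic nested variance reduction for nonconvex optimization. JMLR.

## A Proof of Main Theorems

### A.1 Technical preparation

We use the following standard facts. Entropy and mutual information are in bits, and KL divergence is in nats.

**(F1)** There are $\lfloor e^{m/400}\rfloor$ *codewords* in $\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $0.1$, and hence pairwise distances above $1.3$. This follows from Hoeffding's inequality and a union bound.

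**(F2)** If an event has probability at most $1/q$ under $\mathsf Q$, then its probability under $\mathsf P$ is at most $(\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln2)/\ln q$.

**(F3)** A random bit string $\Pi$ has entropy at most $2\mathbb E|\Pi|+1$.

**(F4)** Let $a$ be uniform on $2^k$ values. If a list of at most $2^{k/2}$ values computed from $V$ contains $a$ with probability $p$, then $I(a;V)\ge pk/2-1$.

**(F5)** Two parties hold subsets of $[h]$ that share at most one element. Deciding whether the sets intersect, with error at most $1/3$ and shared randomness, takes $\Omega(h)$ bits (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).

We also need one observation about cuts. Let $S_1,\dots,S_N$ be at pairwise distance at least $r$, and let $S_j^\tau$ be the set of clients within distance $\tau$ of $S_j$. These sets are disjoint for $\tau<r/2$. For every $b\ge0$,
$$\int_0^{r/2}\sum_j b(\partial S_j^\tau)\,d\tau\le2\langle w,b\rangle.\tag{2}$$
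Indeed, each endpoint of a link $e$ lies in these neighborhoods for at most one $j$. The other endpoint enters at most $w_e$ later.

### A.2 Proof of Lemma 3.1

Write $\Gamma=\Gamma_w(s_0)$. While $y\ge64\Lambda s_0$ clients remain unassigned, we extract a layer containing at least half of them.

**Step 1: extracting a layer.** Call $s\in\{s_0,2s_0,4s_0,\dots\}$ a *scale* if $s\le y/(64\Lambda)$. There are at most $\Lambda$ scales. Put
$$r_s=65\Lambda^{5/2}n\Gamma\sqrt s/y^{3/2}.$$
Start with $Y$ equal to the set of unassigned clients, and prune it by ball growing (Awerbuch, 1985).

Suppose some $v\in Y$ has fewer than $s$ members of $Y$ within distance $r_s$, for some scale $s$. Consider the closed balls in $Y$ around $v$ with radii $ir_s/\Lambda$, for $0\le i\le\Lambda$. Since $2^\Lambda>n$, one of them is at most twice as large as its predecessor. Record the predecessor as an $s$-cluster, and delete the larger ball from $Y$. Repeat until no such $v$ and $s$ exist.

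The $s$-clusters have fewer than $s$ members each and are at pairwise distance at least $r_s/\Lambda$. Suppose they held more than $y/(4\Lambda)$ clients in total. Merging them greedily into groups of size in $[s,2s)$ would give $N\ge y/(16\Lambda s)\ge2$ groups. Then (1) would give $\Gamma\ge\frac{65}{64}\Gamma$, a contradiction.

Hence at most $y/2$ clients are deleted. The surviving set $Y$ is the next layer. At every scale $s$, each of its members has at least $s$ members of $Y$ within distance $r_s$.

**Step 2: reaching the root.** Choose $o$ in the first layer. The largest scale $s$ of a layer exceeds $y/(128\Lambda)$ and has $r_s\le9\Lambda^2n\Gamma/y$. So any $v$ in this layer has at least $s$ clients within distance $9\Lambda^2n\Gamma/y$. The same is true of $o$. By (1), two sets of $s$ clients are within distance $n\Gamma/s$ of each other. Thus $\mathrm{dist}(v,o)\le C\Lambda^2n\Gamma/y$.

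**Step 3: connecting $k$ clients.** Consider $i$ clients of the layer, where $128\Lambda\le i\le y/s_0$. There is a scale $s\in(y/i,2y/i]$. Since $is>y$, two of their balls of radius $r_s$ meet. Those two clients are within distance $C\Lambda^{5/2}n\Gamma/(y\sqrt i)$. Join them, discard one, and repeat. Join the last $128\Lambda$ or fewer clients directly to $o$. The total length is at most $C\Lambda^3n\Gamma\sqrt k/y$.

Finally, if $s_0=1$, the fewer than $64\Lambda$ leftover clients form one more layer. Choose $o$ there if it is the only layer. In this case (1) bounds all distances by $n\Gamma$, so direct paths to $o$ meet the required bound. ∎

### A.3 Proof of the upper bounds

Let $\mathrm{MST}_w$ be the length of a minimum spanning tree.

**Proposition A.1.** LAGER solves the problem in $O(nT\Lambda)$ rounds. Its expected traffic is bounded by a vector $b^w$ that does not depend on the instance and satisfies
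$$\langle w,b^w\rangle\le C\Lambda^8d\big(\mathrm{MST}_w+T\,\Gamma_w(s_0)\big).$$

*Proof.* If $s_0\ge2$, then $64\Lambda s_0/n\le8\Lambda\delta^2/G^2\le1/2$. So Lemma 3.1 applies. We first analyze the run in which all decoding is correct.

**Step 1: the error of a poll.** Condition on the past. The target of a poll is $\frac1n\sum_{i\in Y}u_i$, and at level $j$ we have $\|u_i\|\le2^jL\eta$. Before rounding, the mean squared error is at most $\delta^2$ in each case:

- If $k=0$, the target has norm at most $a_{Y,j}\delta<\delta$.
- If $k=\lceil a_{Y,j}^2\rceil$, the variance is at most $a_{Y,j}^2\delta^2/k$.
- If $k=\bar k_Y$ and $s_0=1$, the poll is exact.
- If $k=\bar k_Y$ and $s_0\ge2$, Assumption 2.3 bounds the variance of $u_i$ over $Y$ by $4G^2n/|Y|$. The poll then has variance at most $4G^2|Y|/(n\bar k_Y)\le8G^2s_0/n$.

The last two cases include the initial polls. Rounding adds an error of at most $\delta$.

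With stochastic gradients, use minibatches of size $1+\lfloor|Y|^2\sigma^2/(n^2k\delta^2)\rfloor$. This adds variance at most $2\delta^2$ and uses $O(n+\sigma^2/\delta^2)$ samples per iteration in total.

**Step 2: descent.** Let $\mu$ be the fraction of clients outside the layers. By Cauchy–Schwarz,
$$\Big\|\frac1n\sum_Y\sum_{i\in Y}\nabla f_i-(1-\mu)\nabla f\Big\|\le\sqrt{8\Lambda}\,\delta.$$
Each $g^t$ is a telescoping sum of $O(\Lambda^2)$ polls. For small $c_0$, the error $e^t=g^t-(1-\mu)\nabla f(x^t)$ therefore satisfies $\mathbb E\|e^t\|\le\epsilon/180$.

The rounded step has norm at most $\eta$, and its inner product with $g^t$ is at least $\eta\|g^t\|/2$. Since $\mu\le1/2$, smoothness gives
$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|+3\eta\|e^t\|+\frac{L\eta^2}2.$$
Summing over a run of $K$ steps yields
$$\mathbb E\|\nabla f(x^\tau)\|\le\frac{2\Delta}{\eta K}+\frac\epsilon{30}+L\eta\le\frac\epsilon{10}.$$
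So $x^\tau$ is $\epsilon$-stationary with probability at least $0.9$.

**Step 3: encoding.** We have $\|\nabla f(x^t)\|\le\sqrt{2L\Delta}+L\eta K\le CT\epsilon$. By Markov's inequality, with probability at least $179/180$ all $g^t$ have norm at most $CT\epsilon$.

By comparing volumes, this ball contains $Z=2^{O(d\Lambda)}$ lattice points. Take a prime $Q\in(Z^2,2Z^2]$. A random linear form modulo $Q$ in the integer coordinates is injective on these points with positive probability. Fix such a form as the hash. Clients add hashes along the trees, and the root decodes $g^t$ from its hash. The overall success probability exceeds $2/3$.

The iterates also range over $2^{O(d\Lambda)}$ lattice points. So each poll sends $O(d\Lambda)$ bits over each link of its tree and takes $O(n)$ rounds.

**Step 4: cost.** Since $\sqrt{k_{Y,j}}\le2a_{Y,j}$, a poll at level $j$ uses a tree of length at most $C\Lambda^52^j\Gamma_w(s_0)$. Level $j$ occurs at most $K/2^j$ times, and there are $O(\Lambda)$ levels and $O(\Lambda)$ layers. The initial polls and the final broadcast can use a minimum spanning tree. Adding these costs proves the bound. The trees depend only on the shared randomness, so $b^w$ does not depend on the instance. ∎

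Since $s_0\ge c\Lambda^{-4}s_\star$, taking $w\equiv1$ proves the upper bound of Theorem 4.2.

**Proof of Theorem 4.1(b).** Let $b$ satisfy $\mathrm{Cut}(\kappa,s_0)$. Delete the links with $b_e=0$. The cut condition ensures that the network stays connected.

Fix $w>0$. By (2), $\langle w,b\rangle\ge\kappa dT\,\Gamma_w(s_0)/4$. Next, let $N_\tau$ be the number of components formed by the links with $w_e\le\tau$. When $N_\tau\ge2$, the remaining links have total budget at least $\kappa dN_\tau/2$. Since $\mathrm{MST}_w=\int_0^\infty(N_\tau-1)\,d\tau$, integration gives $\langle w,b\rangle\ge\kappa d\,\mathrm{MST}_w/2$.

For $\kappa=C\Lambda^8$ with $C$ large, we conclude that $\langle w,b^w\rangle\le\langle w,b/2\rangle$ for every $w>0$.

Let $\mathcal K$ be the set of vectors that dominate a convex combination of the $b^w$. Every such vector is feasible, because $w$ can be drawn from shared randomness. If $b/2$ were outside the closure of $\mathcal K$, some $w\ge0$ would strictly separate it from $\mathcal K$. A small increase would make $w$ positive and preserve the separation, contradicting the last inequality. So $b/2$ lies in the closure. Since $b>0$, it follows that $b\in\mathcal K$. ∎

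### A.4 A communication game

A coordinator talks with $N\ge1$ players over private two-way channels. The coordinator chooses which channel to use next and may stop at any time. The transcript $\Pi_j$ of channel $j$ determines whose turn it is on that channel.

Fix a complete binary tree with leaves $t=1,\dots,M$, where $M=2^H$ and $H\ge1$. Leaves have level 0. Put $\delta_0=10^{-8}$, and let the integers $m,k$ satisfy
$$C(H+1)\log(NMk)\le m\le\delta_0k\tag{3}$$
for a large constant $C$. Set $q=\lceil e^{m/1000}\rceil$ and $\theta=\min\{1,40/\sqrt N\}$. By (F1), we can fix distinct codewords $c(v,u)\in\mathbb R^m$ for all nodes $v$ and all $u\in\mathbb Z_q$.

The input distribution $\mathsf P_0$ is as follows.

- Each leaf has an independent uniform *label* $U_t\in\mathbb Z_q$ and an independent uniform *key* $a_t\in[2^k]$. The label $U_v$ of an internal node is the sum of its children's labels.
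- Each node has sets $A_v,B_v\subseteq\mathbb Z_q$ that both contain $U_v$. Independently, every other element lies in $A_v$ only, in $B_v$ only, or in neither, each with probability $1/3$.
- For each player $j$ and leaf $t$ there is a table $X_{j,t}:[2^k]\to\{\pm1\}^m$. Given the labels and keys, all signs are independent. The entry $X_{j,t}(a_t)$ has mean $\theta\sqrt m\,c(t,U_t)$, and all other entries are uniform.

The coordinator receives the keys and the sets $A=(A_v)$. Player $j$ receives its tables $X_j$ and the sets $B=(B_v)$.

**Lemma A.2.** If a randomized protocol exchanges at most $\mathcal B=\delta_0NMk$ bits, then under $\mathsf P_0$ the coordinator outputs $U_{\rm root}$ with probability less than $1/2$.

*Proof.* Suppose otherwise.

**Step 1: adding false intersections.** Let $h=\lceil C\mathcal B\rceil$. Define $\mathsf P$ like $\mathsf P_0$, with one change. Each $u\ne U_v$ now lies in both sets with probability $\frac1{3h}$, and in each set alone with probability $\frac13-\frac1{3h}$.

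Take an instance of (F5). Pad both sets to size $h$, using two separate pools of $h$ dummy elements. The two parties publicly sample the labels, keys and tables. For each $v$ and each $u\ne U_v$, they publicly draw an element of the enlarged universe. They put $u$ in $A_v$ if this element is in the first set, and in $B_v$ if it is in the second.

The resulting input has law $\mathsf P_0$ if their sets are disjoint, and law $\mathsf P$ otherwise. The first party simulates the coordinator and checks its answer, while the second simulates all players. If the success probability under $\mathsf P$ were at most $1/4$, a constant number of repetitions would contradict (F5).

So it exceeds $1/4$. Fix the protocol's randomness so that this remains true. From now on, expectations are under $\mathsf P$.

**Step 2: removing one label.** Fix a leaf $t$. Define $\mathsf Q$ from $\mathsf P$ by two changes. The tables $X_{j,t}$ are made uniform. At the $H+1$ nodes from $t$ to the root, the element $U_v$ is treated like every other element. Under $\mathsf Q$, the label $U_t$ is independent of the inputs and the other labels, so the success probability is at most $1/q$.

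Let $Z$ comprise all variables except the tables $X_{1,t},\dots,X_{N,t}$. Given $Z$, these tables are independent under $\mathsf P$. Each has density $\varphi(X_{j,t}(a_t))$ relative to a uniform table, where
$$\varphi(y)=\prod_{i=1}^m\big(1+\theta\sqrt m\,c(t,U_t)_i\,y_i\big)\le2^m.$$
Put $\kappa=\mathbb E\ln\varphi(X_{j,t}(a_t))$. Bounding KL divergence by $\chi^2$ divergence in each coordinate gives $0\le\kappa\le\theta^2m$.

Let $\mathcal R_{j,t}$ be the set of values of $X_{j,t}$ consistent with $\Pi_j$ and with the rest of player $j$'s input. Let $\lambda_{j,t}$ be the average of $\varphi(X(a_t))$ over $X\in\mathcal R_{j,t}$. Given $Z$, the tables that produce the full transcript $\Pi$ form the product set $\prod_j\mathcal R_{j,t}$. The likelihood ratio of $(Z,\Pi)$ is therefore $(3h)^{H+1}\prod_j\lambda_{j,t}$ on the support of $\mathsf P$. By (F2),
$$\tfrac14\ln q\le\ln2+(H+1)\ln(3h)+\sum_j\mathbb E\ln\lambda_{j,t}.\tag{4}$$

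**Step 3: a player helps only if it can guess the key.** Drop the subscripts $j,t$, and put $\xi=2^{-m}$. For $X$ uniform on $\mathcal R$, let $g_a$ be the density of $X(a)$ relative to the uniform law. Let $\mathcal I$ be the list of keys $a$ with $\|g_a-1\|_\infty>\xi$, and let $\mathcal E$ be the event $a_t\in\mathcal I$. We claim that
$$\mathbb E\ln\lambda\le\kappa\,\mathsf P(\mathcal E)+5m\xi.\tag{5}$$

Given $(Z,\Pi)$, the entry $X(a_t)$ has density $g_{a_t}\varphi/\lambda$. Nonnegativity of KL divergence gives $\ln\lambda\le\mathbb E[\ln\varphi\mid Z,\Pi]$. Outside $\mathcal E$, we also have $|\lambda-1|\le\xi$.

The function $\varphi\cdot(\ln\varphi-\kappa)$, with $0\ln0=0$, has uniform mean zero. Its positive part has uniform mean at most $m$, so its absolute value has uniform mean at most $2m$. Outside $\mathcal E$, it follows that
$$\big|\mathbb E[\ln\varphi\mid Z,\Pi]-\kappa\big|\le2m\xi/\lambda\le4m\xi.$$
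Therefore
$$\mathbb E\ln\lambda\le\xi+\mathbb E[\mathbf 1_{\mathcal E}\ln\varphi]=\xi+\kappa-\mathbb E[\mathbf 1_{\mathcal E^c}\ln\varphi]\le\kappa\,\mathsf P(\mathcal E)+5m\xi.$$

**Step 4: few keys can be guessed.** Let $\mathrm{vol}(\mathcal R)$ be the uniform measure of $\mathcal R$. Subadditivity of entropy and Pinsker's inequality give
$$|\mathcal I|\le16^m\ln\big(1/\mathrm{vol}(\mathcal R)\big).$$
There are at most $2^{\mathcal B+1}$ strings $\Pi_j$. Given $Z$, each has probability at most $2^m\mathrm{vol}(\mathcal R)$. So, except with probability $2^{-m}$, we have $|\mathcal I|\le16^m(\mathcal B+1+2m)\le2^{k/2}$.

The list $\mathcal I$ is a function of the player's view $V_j=(B,X_j,\Pi_j)$. The keys are independent of one another and of $(U,B)$, and the conditional density of $X_j$ is at most $2^{Mm}$. With (F3), this gives
$$\sum_tI(a_t;V_j)\le I(a_1,\dots,a_M;V_j)\le Mm+2\mathbb E|\Pi_j|+1.$$
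Applying (F4) and summing over players,
$$\frac1{NM}\sum_{j,t}\mathsf P(\mathcal E_{j,t})\le\frac{2m+4}{k}+4\delta_0+2^{-m}\le7\delta_0.$$

Choose $t$ with $\sum_j\mathsf P(\mathcal E_{j,t})\le7\delta_0N$. Since $N\theta^2\le1600$, inequalities (4) and (5) give
$$\frac m{4000}\le\ln2+(H+1)\ln(3h)+11200\,\delta_0m+5Nm2^{-m}.$$
This contradicts (3). ∎

### A.5 From the game to a smooth function

Define the *hints*
$$h(t,a)=\frac1{N\theta\sqrt m}\sum_jX_{j,t}(a).$$
Each summand has norm at most $1/\sqrt N$, so $\|h(t,a)\|\le\sqrt N$. Call an input *good* if $A_v\cap B_v=\{U_v\}$ for every node and $\|h(t,a_t)-c(t,U_t)\|\le1/16$ for every leaf.

Under $\mathsf P_0$, the input is good with probability at least $0.99$. If $\theta=1$, it is always good. Otherwise the coordinates of $h(t,a_t)-c(t,U_t)$ are conditionally independent, centered, and sub-Gaussian with variance proxy $1/(1600m)$. Each leaf then fails with probability at most $2^{m/2}e^{-400m/256}\le e^{-m}$.

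**Lemma A.3.** Suppose $(2H+1)(m+2)\le d/2$ and $M2^k\le e^{\lfloor d/2\rfloor/400}$. There are functions $F_0,\dots,F_N$ on $\mathbb R^d$ and an absolute constant $\epsilon_0>0$ with these properties.

1. $F_0$ depends only on the coordinator's input. For $j\ge1$, $F_j$ depends only on player $j$'s input and on $a_1$.
2. $F_0$ is $C\sqrt N$-smooth, with $\|\nabla F_0\|\le C\sqrt NH^3$. For $j\ge1$, $F_j$ is $C/\sqrt N$-smooth, with $\|\nabla F_j\|\le CH^3/\sqrt N$.
3. On good inputs, $F=\sum_jF_j$ satisfies $F(0)-\inf F\le CM$. A fixed rule recovers $U_{\rm root}$ from any point with $\|\nabla F\|\le\epsilon_0$.

*Proof.* We will choose large constants $C_1,C_2,C_3$, in that order, and then a small $\epsilon_0\le1$.

**Step 1: the construction.** Fix the following smooth functions. Their first and second derivatives are bounded independently of the dimension.

- $\psi$ equals 1 on $[0,1/4]$, equals 0 on $[1/2,\infty)$, and has $\psi'<0$ in between.
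- $\chi:\mathbb R\to[0,1]$ is nondecreasing, equals 0 up to $1.4$, and equals 1 from $1.6$ on.
- $\omega:\mathbb R\to[0,1]$ is nondecreasing, equals 0 up to $1.2$, and has $\omega'\ge1$ on $[1.4,1.6]$.
- $\varrho$ is a 1-Lipschitz radial map on $\mathbb R^m$. It is the identity for $\|p\|\le3$ and has norm in $[3,4]$ elsewhere. Write $\varrho=\nabla\Psi$, with $\Psi\ge\Psi(0)=0$.
- $\mathrm{hub}(x)=\sqrt{1+\|x\|^2}-1$.

*Variables.* There is a register $z\in\mathbb R^{\lfloor d/2\rfloor}$. In its space, fix distinct codewords $c'(t,a)$ for all leaves $t$ and keys $a$.

There are also $2H+1$ *slots*. The root has its own slot. At each lower level, all left children share one slot and all right children share another. Slot $\iota$ has variables $p_\iota\in\mathbb R^m$ and $y_\iota,y'_\iota\in\mathbb R$, and we put $\bar y_\iota=y_\iota+y'_\iota$. A node used as a subscript refers to that node's slot.

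Let $r_\ell=2^\ell/(\ell+1)^2$. The coordinates of $\mathbb R^d$ are $z-c'(1,a_1)$ and, for each slot of level $\ell$, the vector $r_\ell(p_\iota,y_\iota,y_\iota')$. Any remaining coordinates are unused.

Define
$$\alpha_\iota(p)=\sum_{v\text{ using }\iota}\ \sum_{u\in A_v}\psi\big(2\|p-c(v,u)\|\big),\qquad \nu_v=\sum_{u\in\mathbb Z_q}\psi\big(\|p_v-c(v,u)\|\big).$$
Define $\beta_\iota$ like $\alpha_\iota$, with $B_v$ in place of $A_v$. For a node $v$ with children $v_0,v_1$, put
$$\mathrm{add}_v=\sum_{u_0,u_1}\psi\big(\|p_{v_0}-c(v_0,u_0)\|\big)\,\psi\big(\|p_{v_1}-c(v_1,u_1)\|\big)\,c(v,u_0+u_1).$$
Within each of these sums, the supports of the terms are separated.

*A random inspection.* When node $v$ is tested, it passes independently with probability $\pi_v=\nu_v\chi(\bar y_v)$. First test the root, and stop if it passes. After a node $v$ fails, proceed as follows.

- If $v$ is a leaf, stop and call $v$ the *task*.
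- Otherwise test its left child, and test its right child if the left one passes. Continue from the child that fails. If both pass, stop and call $v$ the task.

A run tests each slot at most once. It collects three kinds of nonnegative reward at nodes $v$ of level $\ell$:

- $C_2r_\ell\nu_v\omega(\bar y_v)$ if $v$ is tested;
- a further $D_\ell$ if $v$ passes;
- $r_\ell\big(4+\langle\mathrm{add}_v,\varrho(p_v)\rangle\big)\le8r_\ell$ if $v$ is internal and is the task.

Here $D_0=0$ and $D_\ell=2(D_{\ell-1}+C_2r_{\ell-1})+8r_\ell$. By induction, a run collects at most $D_\ell$ after a node of level $\ell$ fails. *So passing a test is always at least as rewarding as failing it.* Since $\sum_\ell r_\ell2^{-\ell}<\infty$, we also have $D_\ell=O(C_22^\ell)$.

Let $\mathrm{Rew}$ be the expected total reward, and let $\zeta=\sum_t\Pr[\text{the task is leaf }t]\,c'(t,a_t)$. Writing $\ell$ for the level of slot $\iota$, define
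$$\begin{aligned}F={}&-\mathrm{Rew}+\sum_\iota r_\ell\Psi(p_\iota)+C_3\sum_\iota2^\ell\Big[\mathrm{hub}\big(y_\iota-\alpha_\iota(p_\iota)\big)+\mathrm{hub}\big(y'_\iota-\beta_\iota(p_\iota)\big)\Big]\\&+C_1\sqrt N\,\mathrm{hub}(z-\zeta)-\sum_{t,a}\psi\big(\|z-c'(t,a)\|\big)\,\langle h(t,a),\varrho(p_t)\rangle.\end{aligned}$$
We call the last two terms the *register term* and the *hint term*. Let $F_j$ consist of player $j$'s share of the hint term and a $1/N$ share of the terms containing $\beta$. Let $F_0$ be the rest. This gives property 1.

**Step 2: derivative bounds.** Consider the expected reward collected at level $\ell$. It involves only slots of level at least $\ell-1$. It is multilinear in the probabilities $\pi_v$, and it is $O(C_22^\ell)$ for all values of these probabilities in $[0,1]$. Its first and second partial derivatives in them therefore obey the same bound. The same holds when the rewards are replaced by their derivatives.

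Near any point, at most one $\pi_v$ per slot is nonconstant. By the chain rule, all first and second derivatives with respect to one or two slots are $O(C_22^\ell)$. The other level-$\ell$ terms in the first line of $F$ have derivatives $O(C_32^\ell)$.

Now pass to the coordinates of $\mathbb R^d$. The level-$\ell$ terms have Hessian norm and gradient norm at most
$$C2^\ell\sum_{l\ge\ell-1}r_l^{-2}\le C(\ell+1)^42^{-\ell}\qquad\text{and}\qquad C2^\ell\Big(\sum_{l\ge\ell-1}r_l^{-2}\Big)^{1/2}\le C(\ell+1)^2,$$
respectively. These bounds sum to $O(1)$ and $O(H^3)$.

The same argument shows that $\zeta$ has bounded first and second derivatives, so those of the register term are $O(\sqrt N)$. At most one summand of the hint term is nonzero at any point, so each player's share has derivatives $O(1/\sqrt N)$. This proves property 2.

**Step 3: the gap.** From now on, the input is good. The vector $\zeta$ is a convex combination of zero and the codewords of true keys. Its inner product with any $c'(t,a)$ with $a\ne a_t$ is at most $0.1$, so its distance from that codeword is at least $0.9$.

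Hence, when $\|z-\zeta\|\le1/4$, only true keys contribute to the hint term, and that term is at least $-5$. When $\|z-\zeta\|>1/4$, the register term exceeds $4\sqrt N$ for large $C_1$ and outweighs the hint term. Therefore
$$\inf F\ge-C_2r_H-D_H-5\ge-CM.$$
At the origin every test fails, the task is leaf 1, and $F(0)=0$.

**Step 4: consequences of stationarity.** Suppose $\|\nabla F\|\le\epsilon_0$. The partial gradients in the variables of a level-$\ell$ slot then have norm at most $\epsilon_0r_\ell$.

The $z$-gradient of the hint term is $O(\sqrt N)$. For large $C_1$, this forces $\|z-\zeta\|<1/4$. By Step 3, that gradient is then $O(1)$. So the $z$-gradient of the register term is also $O(1)$.

Fix a slot of level $\ell$ and drop its subscript. Let $\gamma$ be the derivative in $\bar y$ of $\mathrm{Rew}$ minus the register term. By Step 2 and the preceding paragraph, $|\gamma|=O(C_22^\ell)$. The derivatives of the two $C_3$ terms in $y$ and $y'$ each lie within $\epsilon_0r_\ell$ of $\gamma$. For large $C_3$, it follows that
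$$|\bar y-\alpha(p)-\beta(p)|\le0.1.\tag{6}$$

If $\bar y\ge1.2$, then $\alpha(p)+\beta(p)>1$, so both summands are positive. Since $A_v\cap B_v=\{U_v\}$, we obtain
$$\bar y\ge1.2\ \Longrightarrow\ \|p-c(v,U_v)\|<1/4\ \text{ for some node }v\text{ using this slot}.\tag{7}$$
In that case $\nu_v=1$ locally, and the other functions $\nu_{v'}$ of this slot vanish locally. If instead $\bar y<1.2$, then $\chi(\bar y)=\omega(\bar y)=0$.

In both cases, every $\pi_v$ and every $\nu_v\omega(\bar y)$ has zero $p$-gradient. Consequently,
$$\big\|r_\ell\varrho(p)-\gamma\nabla(\alpha+\beta)(p)-P\big\|\le C\epsilon_0r_\ell.\tag{8}$$
Here $P$ is the expected $p$-gradient of the task reward, minus the $p$-gradient of the hint term. It satisfies $\|P\|\le Cr_\ell$, with $C$ independent of $C_2$.

**Step 5: the inspection is deterministic.** Suppose node $v$ is tested with probability one. Then no other node of its slot is tested, and
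$$\gamma=\nu_v\big[C_2r_\ell\,\omega'(\bar y)+\chi'(\bar y)\,(\Delta_v+O(1))\big].\tag{9}$$
Here $\Delta_v\ge0$ is the expected advantage of passing the test. The $O(1)$ term comes from the register and is independent of $C_2$.

If $0<\pi_v<1$, then (7) gives $\nu_v=1$, and so $\bar y\in[1.4,1.6]$. By (6),
$$2\psi\big(2\|p-c(v,U_v)\|\big)=\alpha(p)+\beta(p)\in[1.3,1.7].$$
On this range, $\|\nabla(\alpha+\beta)\|\ge c$. Also $\gamma\ge C_2r_\ell-O(1)$ by (9), and $r_\ell\ge4/9$. For large $C_2$, this contradicts (8).

Thus $\pi_v\in\{0,1\}$. By induction along the tests, the inspection is deterministic.

**Step 6: the root passes.** Suppose instead that the inspection ends with a task $v$, and write $c_v=c(v,U_v)$. In the slot of $v$, we claim that $P=r_\ell\,D\varrho(p)^\top\hat c$ for a vector $\hat c$ with $\|\hat c-c_v\|\le1/16$.

- If $v$ is a leaf, then $\zeta=c'(v,a_v)$ and $\|z-\zeta\|<1/4$. So $\hat c=h(v,a_v)$.
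- If $v$ is internal, then both children passed. So (7) gives $\hat c=\mathrm{add}_v=c_v$.

If $\|p\|>3$, then $\nabla(\alpha+\beta)=0$. The left side of (8) is then at least $r_\ell(3-17/16)$, which is impossible for small $\epsilon_0$. Hence $\varrho(p)=p$ and $P=r_\ell\hat c$.

Since $\pi_v=0$, inequality (6) implies $\|p-c_v\|>1/8$. We also have $\nu_v\chi'(\bar y)=0$, so (9) gives $\gamma\ge0$. If $\gamma>0$, then (7) places $p$ within $1/4$ of $c_v$. There, $-\nabla(\alpha+\beta)$ is a nonnegative multiple of $p-c_v$.

The vector in (8) therefore has component at least $r_\ell(1/8-1/16)$ in the direction of $p-c_v$. This is a contradiction for small $\epsilon_0$.

So the root passes. By (7), the codeword nearest to $p_{\rm root}$ identifies $U_{\rm root}$. ∎

### A.6 Proof of the lower bounds

**Proposition A.4.** Let $S_1,\dots,S_{N'}$ be $N'\ge2$ disjoint sets of $s$ clients each. Suppose $s\ge C\Lambda^6s_\star$ and $Ts\sqrt{N'}/n\ge C$. Then there is a distribution on admissible instances with the following property. For every protocol that solves the problem and all disjoint supersets $S_j'\supseteq S_j$, the expected traffic vector $b$ satisfies
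$$\sum_jb(\partial S_j')\ge c\,dTs(N')^{3/2}/n.$$

*Proof.* Put $N=\lfloor N'/2\rfloor$. Let $M=2^H$ be the largest power of two not exceeding $c_1Ts\sqrt N/n$, for a small constant $c_1$. By hypothesis, $M$ is at least a large constant. Also $H\le\Lambda$.

Set $k=\lfloor d/1000\rfloor$ and $m=\lfloor\delta_0k/(H+1)\rfloor$. Since $d\ge C\Lambda^3$, condition (3) and the hypotheses of Lemma A.3 hold.

**Step 1: the instance.** For $j\le N$, give each client of $S_j$ the function $\frac nsF_j$. Give each client of $S_{N+1}\cup\dots\cup S_{2N}$ the function $\frac n{Ns}F_0$. Give all other clients zero.

These functions average to $F$. They are $L_0$-smooth with $L_0=Cn/(s\sqrt N)$, and they satisfy $\frac1n\sum_i\|\nabla f_i\|^2\le C\Lambda^6n/s$ everywhere.

Replace each $f_i(x)$ by $\frac{\epsilon\varsigma}{\epsilon_0}f_i(x/\varsigma)$, where $\varsigma=\epsilon L_0/(\epsilon_0L)$. The new functions are $L$-smooth, and their squared dissimilarity is at most $C\Lambda^6n\epsilon^2/s\le G^2$. On good inputs, the gap is at most $CML_0\epsilon^2/L\le\Delta$, and every $\epsilon$-stationary point reveals $U_{\rm root}$.

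The required distribution is $\mathsf P_0$ conditioned on the input being good.

**Step 2: the simulation.** The coordinator first sends $a_1$ to every player. Player $j\le N$ then simulates the clients of $S_j'$, and the coordinator simulates all other clients.

Each player reports the next round in which its set would send a message across its boundary if nothing further arrived. Whenever messages cross $\partial S_j'$, the coordinator and player $j$ exchange them with their addresses and round number, and the player renews its report. The headers pay for this overhead up to a constant factor. Since $R\le2^d$, the simulation uses $O(Nd+W)$ bits, where $W$ is the sum of the traffic on these $N$ cuts.

Let $\bar W$ be the mean of $W$ on good inputs. Stop the simulation after $C(Nd+10\bar W)$ bits. By Markov's inequality, the coordinator recovers $U_{\rm root}$ under $\mathsf P_0$ with probability at least $0.99\,(2/3-1/10)>1/2$.

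Lemma A.2 gives $C(Nd+10\bar W)\ge\delta_0NMk$. Since $M$ is large, $\bar W\ge cNMd$, as required. ∎

**Lemma A.5.** Let $|S|\le n/2$. There is a distribution on admissible instances under which every protocol that solves the problem has expected traffic at least $cd$ on $\partial S'$, for every nonempty $S'\subseteq S$.

*Proof.* Let $z$ be $2\epsilon/L$ times a uniform codeword from (F1) in dimension $d$. Clients in $S$ hold $\frac L2\|x\|^2$. The other clients hold $\frac L2\|x\|^2-\frac{nL}{n-|S|}\langle z,x\rangle$.

Then $\nabla f(x)=L(x-z)$, the gap is $2\epsilon^2/L\le\Delta$, and the dissimilarity is at most $2\epsilon$. Any $\epsilon$-stationary point identifies $z$.

Given the randomness, the outputs in $S'$ depend only on the messages crossing $\partial S'$. By Fano's inequality, these messages have entropy $\Omega(d)$. They can be encoded in a constant multiple of their charged length, so (F3) completes the proof. ∎

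**Proof of Theorem 4.1(a).** At least $N-1$ of the sets $S_j$ have size at most $n/2$. Lemma A.5 therefore gives $\sum_jb(\partial S_j)\ge cdN$.

If $Ts\sqrt N/n<C$, this bound also covers the second term of the cut condition. Otherwise, when $s\ge C\Lambda^6s_\star$, apply Proposition A.4 to subsets of size exactly $s$. ∎

**Proof of the lower bound in Theorem 4.2.** Apply Lemma A.5 with $|S|=\lfloor n/2\rfloor$ and sum over the singletons in $S$. This gives $B^\star\ge cdn$.

Now take a family attaining $\Gamma(C\Lambda^6s_\star)$, with parameters $r,s,N$. Its open neighborhoods of radius $r/2$ are disjoint and contain at least $r/2$ clients each. Hence $Nr\le2n$.

If $Ts\sqrt N/n<C$, then $TrsN^{3/2}/n\le2Cn$, and the first bound suffices. Otherwise, Proposition A.4 supplies one distribution whose bound holds for the sets $S_j^\tau$ for all $\tau<r/2$. Integrating with (2) and $w\equiv1$ gives
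$$B^\star\ge c\,dT\,\frac{rsN^{3/2}}n=c\,dT\,\Gamma(C\Lambda^6s_\star).\qquad∎$$
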